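# Dimension-Free Convergence Rates of Riemannian Gradient Descent for Graph-Regularized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph-regularized matrix completion fits a low-rank factorization to the revealed entries of a matrix while penalizing the variation of the factors along two graphs. Riemannian gradient descent with line minimization is known to reach gradient norm $\epsilon$ on this problem in $O(\epsilon^{-2})$ iterations. In this paper, we prove that the same algorithm needs only $O(\epsilon^{-1}\operatorname{polylog}(1/\epsilon))$ iterations, for any initial point, data and sampling pattern. The bound is independent of the matrix size and of the rank parameter, at the price of an exponential dependence on the ratio of the Frobenius norm of the data to the regularization parameter. We also show that the exponent $1$ is optimal for this algorithm, and that it returns to $2$ if only the spectral norm of the data is bounded.

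**Keywords:** matrix completion; graph Laplacian; Riemannian optimization; iteration complexity; quantitative Sard theorem

**MSC:** 90C26, 90C60, 15A83, 14P10

## 1 Introduction

In many matrix completion tasks, similarities between rows and between columns are available in the form of graphs. Rao et al. [16] use this information through the problem

$$\underset{(G,H)\in\mathbb R^{m\times k}\times\mathbb R^{n\times k}}{\text{minimize}}\ f(G,H):=\frac12\|P_\Omega(GH^T-M^\star)\|_F^2+\frac\alpha2\Big(\operatorname{Tr}(G^T\Theta^{\rm r}G)+\operatorname{Tr}(H^T\Theta^{\rm c}H)\Big).\tag{1}$$

Here $P_\Omega$ keeps the revealed entries and $\alpha>0$. The matrices $\Theta^{\rm r}=I+\gamma_{\rm r}L^{\rm r}$ and $\Theta^{\rm c}=I+\gamma_{\rm c}L^{\rm c}$ are built from graph Laplacians, with $\gamma_{\rm r},\gamma_{\rm c}\ge0$.

Dong, Absil and Gallivan [7] solve (1) by Riemannian gradient descent (RGD) with line minimization. Their analysis [7, Theorem 5.5] bounds the smallest gradient norm among the first $N$ iterates by $O(1/\sqrt N)$. It requires no assumption on $M^\star$ or $\Omega$. Its constant can be bounded in terms of $f(x^0)$, $\alpha$, the metric parameter $\delta$ and the spectral norms of $\Theta^{\rm r},\Theta^{\rm c}$, without reference to $m$, $n$ or $k$.

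In this paper, we prove under the same hypotheses that

$$\frac1N\sum_{t<N}\|\operatorname{grad}f(x^t)\|\le C\,\frac{(\log N)^{K+1}}{N},\tag{2}$$

where $C$ and $K$ depend only on those same quantities (Theorem 5.10). The result also covers a safeguarded conjugate gradient method. If the data contain Gaussian noise of standard deviation $\sigma$ and $\alpha\ge16\sigma\sqrt{m+n}$, then with high probability the constants can be chosen independently of the noise (Theorem 5.11).

Two examples delimit the result. On $2\times2$ instances with bounded parameters, RGD can need $\Omega(1/\epsilon)$ iterations, so (2) is optimal up to logarithms. On large instances with bounded spectral norm, smoothness constant and initial optimality gap, it can need $\Omega(\epsilon^{-2})$ iterations. Any improvement of the exponent must therefore involve a further parameter. Ours is $\|P_\Omega(M^\star)\|_F/\alpha$.

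The constant $C$ is exponential in a power of this ratio. Thus (2) identifies the worst-case exponent, but it does not give useful iteration counts at practical tolerances. Like [7, Theorem 5.5], it concerns stationarity and not recovery of $M^\star$.

## 2 Related Work and Discussions

**Dimension-free bounds.** The $O(\epsilon^{-2})$ bound of [7] follows the scheme of Boumal et al. [2]. For general smooth functions, this exponent is essentially sharp for steepest descent with exact line search [4]. With a Lipschitz Hessian, a special stepsize rule gives $O(\epsilon^{-7/4})$ [8]. With Lipschitz third derivatives, acceleration gives $\tilde O(\epsilon^{-5/3})$ [3], and Zhou [21] proved a matching lower bound for deterministic first-order methods on general smooth functions. To our knowledge, $5/3$ is the best published dimension-free exponent for first-order methods that applies to (1) with arbitrary data.

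**Bounds for a fixed objective.** D'Acunto and Kurdyka [5] bound the length of gradient trajectories of a polynomial, with a constant exponential in the number of variables. Josz [9] proves an $o(1/N)$ rate for gradient descent with small steps on a fixed definable function. For one fixed instance, this is asymptotically better than (2) by logarithmic factors, but it gives no control as the matrix grows. The new content of (2) is that the exponent $1$ holds uniformly over all sizes, ranks and sampling patterns.

Linear rates are known under incoherence, random sampling and a suitable initialization [18], including for a different graph-based algorithm [19]. They also follow from Łojasiewicz exponents, which have been computed for some factorization models [10]. We make none of these assumptions.

**Techniques.** Estimating near-critical values by polynomial approximation is due to Yomdin [20]. Reducing a Sard-type statement to finitely many variables goes back to Smale [17], and Lerario et al. [12] obtain Sard theorems in infinite dimension under assumptions on Kolmogorov widths. Our main additional step is to show that the near-critical points of (1) have covering numbers independent of the dimension. This uses the maximum principle for graph Laplacians and the entrywise form of the loss. For noisy data we also use Maurey's sampling argument [15] and the leave-one-out technique, as in [13].

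## 3 Notation, definitions and problem statement

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for operator norms, and $|V|$ for the Lebesgue measure of $V\subset\mathbb R$. Logarithms are in base $2$. From now on, $C$ denotes an absolute constant that may change between occurrences.

Let $\bar n=m+n$. We stack $x=(G,H)$ into an $\bar n\times k$ matrix with rows $x_i\in\mathbb R^k$. We write $i\sim j$ if one index belongs to $G$, the other belongs to $H$, and the corresponding entry is revealed. Set

$$M=P_\Omega(M^\star),\quad F(x)=P_\Omega(GH^T),\quad S(x)=F(x)-M,\quad \widehat Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.$$

The nonzero eigenvalues of $\widehat Y$ are plus and minus the nonzero singular values of $Y$.

The derivative of $F$ is $J_x\xi=P_\Omega(G\xi_H^T+\xi_GH^T)$. It is symmetric and bilinear in $(x,\xi)$, and

$$\|J_x\xi\|\le\|x\|\|\xi\|,\qquad F(x)-F(x')=\tfrac12J_{x+x'}(x-x').\tag{3}$$

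Both relations also hold for complex arguments. Let $\mathcal B_x$ be the positive semidefinite operator that multiplies row $i$ by $B_i(x)=\sum_{j\sim i}x_jx_j^T$.

**Problem statement.** Let $\Theta=\operatorname{Diag}(\Theta^{\rm r},\Theta^{\rm c})=I+L$, so that $L$ is a graph Laplacian on $\bar n$ nodes. Put $\theta=\|\Theta\|_2$ and $\|x\|_\Theta^2=\langle x,\Theta x\rangle$. Then

$$f(x)=\tfrac12\|S(x)\|^2+\tfrac\alpha2\|x\|_\Theta^2,\tag{4}$$

$$\nabla f(x)=(\alpha\Theta+\widehat{S(x)})x=(\alpha\Theta+\mathcal B_x-\widehat M)x,\qquad \nabla^2f(x)=\alpha\Theta+\widehat{S(x)}+J_x^*J_x.\tag{5}$$

The sets of near-critical points and near-critical values are

$$Z(\epsilon)=\{x:\|\nabla f(x)\|\le\epsilon\},\qquad V(\epsilon)=f(Z(\epsilon)).$$

We write $Z_r,V_r$ when the rank parameter $k$ is replaced by $r$. Our bounds involve

$$\mu=2+\|M\|/\alpha,\qquad r=\min\{k,\lfloor4\mu^2\rfloor\},\qquad K=2+4\mu^2r\le2+16\mu^4.\tag{6}$$

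## 4 Optimization on the product space

**Gradients.** For $\delta>0$, the two metrics of [7] have the form $g_x(\xi,\eta)=\langle\xi,P_x^{-1}\eta\rangle$, so that $\operatorname{grad}f(x)=P_x\nabla f(x)$. The operator is

$$P_x\xi=\begin{cases}\big(\xi_G(G^TG+\delta I),\ \xi_H(H^TH+\delta I)\big)&\text{(Qrightinv)},\\ \big(\xi_G(H^TH+\delta I)^{-1},\ \xi_H(G^TG+\delta I)^{-1}\big)&\text{(Qprecon)}.\end{cases}$$

We denote the associated norm by $\|\cdot\|_x$.

**Algorithms.** Fix $\omega\in(0,1]$. At a noncritical point $x^t$, choose $\eta^t\ne0$ with

$$g_{x^t}(-\operatorname{grad}f(x^t),\eta^t)\ge\omega\|\operatorname{grad}f(x^t)\|_{x^t}\|\eta^t\|_{x^t},$$

and set

$$x^{t+1}=x^t+s_t\eta^t,\qquad s_t\in\operatorname*{argmin}_{s\ge0}f(x^t+s\eta^t).\tag{7}$$

At a critical point the sequence stays constant. RGD is the case $\eta^t=-\operatorname{grad}f(x^t)$, with $\omega=1$. A conjugate gradient method is covered if it resets to the negative gradient whenever the angle condition fails.

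**Constants.** Let $f_0=f(x^0)$, $\mathcal S^0=\{f\le f_0\}$ and $R^2=2f_0/\alpha$. On $\mathcal S^0$ we have $\|x\|\le R$ and $\|S(x)\|\le\sqrt{2f_0}$. Hence, on this set,

$$\|\nabla^2f\|_2\le L_0:=\alpha\theta+\sqrt{2f_0}+R^2,\qquad \operatorname{cond}(P_x)\le\chi:=1+R^2/\delta,\qquad\|P_x\|_2\le\Lambda,$$

where $\Lambda=\delta+R^2$ for Qrightinv and $\Lambda=1/\delta$ for Qprecon. Moreover,

$$\|M\|\le\|S(x^0)\|+\|F(x^0)\|\le\sqrt{2f_0}+f_0/\alpha,$$

so $\mu$ is bounded in terms of $f_0$ and $\alpha$.

## 5 Convergence analysis

The analysis has three parts. First, we bound the number of iterates by the measure of $V(\epsilon)$. Second, we cover the near-critical points by a number of small sets that does not depend on the dimension. Third, on each small set we reduce $f$ to a polynomial of degree $O(\log(1/\epsilon))$ in boundedly many variables.

Up to Proposition 5.9, only Lemma 5.5 uses the Laplacian structure. The other statements hold for (4) with any symmetric $\Theta\succeq I$.

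### 5.1 Counting iterates

**Lemma 5.1 (Sufficient decrease).** *Let $x\in\mathcal S^0$, let $\xi$ be a unit vector, and suppose $b=-\langle\nabla f(x),\xi\rangle>0$. Then the segment from $x$ to $x+b\xi/L_0$ lies in $\mathcal S^0$, and $f$ decreases along it by at least $b^2/(2L_0)$. Consequently, the iterates (7) satisfy*

$$f(x^t)-f(x^{t+1})\ge c_0\|\nabla f(x^t)\|^2,\qquad c_0:=\frac{\omega^2}{2\chi L_0}.\tag{8}$$

*Proof.* By coercivity, $p(s)=f(x+s\xi)$ has a first positive critical point $\bar s$. It decreases on $[0,\bar s]$, so this part of the ray lies in $\mathcal S^0$, and $p'(s)\le-b+L_0s$ there. Thus $\bar s\ge b/L_0$, and integration gives the first claim. For $\xi=\eta^t/\|\eta^t\|$, the angle condition gives $b\ge\omega\chi^{-1/2}\|\nabla f(x^t)\|$, and (8) follows. ∎

**Lemma 5.2.** *For every $\epsilon>0$,*

$$\#\{t:\epsilon<\|\nabla f(x^t)\|\le2\epsilon\}\le\frac{|V(4\epsilon)|}{c_0\epsilon^2}.$$

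*Proof.* For such an index $t$, apply Lemma 5.1 in the direction $-\nabla f(x^t)$. On the resulting segment, the gradient norm is at most $2\|\nabla f(x^t)\|\le4\epsilon$. Since $c_0\le1/(2L_0)$, the intermediate value theorem gives $[f(x^t)-c_0\epsilon^2,f(x^t)]\subset V(4\epsilon)$. By (8), these intervals have disjoint interiors. ∎

### 5.2 Near-critical points

Displaying the dependence on the data, we have $f_{M,\alpha}(\sqrt\alpha\,x)=\alpha^2f_{M/\alpha,1}(x)$. Therefore

$$V_{M,\alpha}(\alpha^{3/2}\epsilon)=\alpha^2V_{M/\alpha,1}(\epsilon).\tag{9}$$

This scaling preserves $\mu$. In Sections 5.2 and 5.3 we take $\alpha=1$ and set

$$\rho=\frac1{32\mu},\qquad\beta=2^{-11}\mu^{-3},\qquad\epsilon_1=\beta^2/\mu.$$

We begin by removing the dependence on $k$.

**Lemma 5.3.** *Let $0<\epsilon\le1$. For any rank parameter, every $x\in Z(\epsilon)$ satisfies*

$$\|S(x)\|^2+\|x\|_\Theta^2\le\mu^2.\tag{10}$$

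*Moreover, every point of $V(\epsilon)$ is within $3\mu^2\epsilon$ of $V_r(3\mu^2\epsilon)$.*

*Proof.* Write $S=S(x)$, and let $b^2$ be the left side of (10). Then

$$b\ge\langle\nabla f(x),x\rangle=\|x\|_\Theta^2+2\langle S,S+M\rangle\ge b^2-\|M\|^2,$$

so $b\le\|M\|+1\le\mu$.

By (10), $S$ has at most $\lfloor4\mu^2\rfloor$ singular values above $1/2$. Hence the $\bar n\times\bar n$ matrix $\Theta+\widehat S$ has at most that many eigenvalues below $1/2$. Let $\Pi$ be the corresponding spectral projector, and put $x'=\Pi x$ and $S'=S(x')$. Then $\operatorname{rank}x'\le r$ and $\|x-x'\|\le2\epsilon$. By (3), $\|S'-S\|\le2\mu\epsilon$. Since $\Pi$ commutes with $\Theta+\widehat S$,

$$\nabla f(x')=\Pi\nabla f(x)+(\widehat{S'}-\widehat S)x',\qquad f(x')-f(x)=\tfrac12\|S'-S\|^2-\tfrac12\langle x-x',\nabla f(x)\rangle.$$

Both quantities have norm at most $3\mu^2\epsilon$. Right multiplication by an orthogonal matrix preserves $f$ and $\|\nabla f\|$, and can make the last $k-r$ columns of $x'$ vanish. Deleting those columns gives the required point. ∎

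A bound on $\|x\|$ alone would give covering numbers exponential in $\bar n$. We need the following stronger property.

**Definition 5.4.** For $a\in\mathbb R_+^{\bar n}$, let $\operatorname{Box}(a)=\{x\in\mathbb R^{\bar n\times r}:\|x_i\|\le a_i\text{ for all }i\}$. For $\nu\ge\mu$, the problem is *$\nu$-confined* if there is $a$ with $\|a\|\le\nu$ such that every point of $Z_r(\epsilon_1)$ is within distance $\beta$ of $\operatorname{Box}(a)$.

**Lemma 5.5.** *If $\Theta=I+L$ with $L$ a graph Laplacian, the problem is $\mu$-confined.*

*Proof.* For $c>0$, the matrix $(I+cL)^{-1}$ has nonnegative entries. Indeed, if $(I+cL)v\ge0$, then evaluation at a smallest entry of $v$ gives $v\ge0$. This matrix is symmetric and fixes $\mathbf 1$, so it also preserves the sum of the entries of a vector.

Let $x\in Z_r(\epsilon_1)$ and $u_i=\|x_i\|^2$. The inequality $\langle x_i,x_i-x_j\rangle\ge(u_i-u_j)/2$ gives $\langle x_i,(\Theta x)_i\rangle\ge((I+L/2)u)_i$. With $F=F(x)$, we also have

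$$\langle x_i,(\widehat{S(x)}x)_i\rangle=\sum_j\widehat F_{ij}(\widehat F_{ij}-\widehat M_{ij})\ge-w_i,\qquad w_i:=\tfrac14\sum_j\widehat M_{ij}^2.$$

Adding these inequalities gives $(I+L/2)u\le w+e$ entrywise, where $e_i=\|x_i\|\|(\nabla f(x))_i\|$.

Define $a_i^2=((I+L/2)^{-1}w)_i$. This vector does not depend on $x$, and $\|a\|^2=\sum_iw_i\le\mu^2$. Finally,

$$\operatorname{dist}(x,\operatorname{Box}(a))^2=\sum_i(\|x_i\|-a_i)_+^2\le\sum_i(u_i-a_i^2)_+\le\sum_ie_i\le\mu\epsilon_1=\beta^2.\qquad∎$$

The box itself can still have large covering numbers. Its role is to turn the nonlinear term of the gradient into the action of a fixed matrix with bounded Frobenius norm.

**Lemma 5.6 (Covering).** *If the problem is $\nu$-confined, then $Z_r(\epsilon_1)$ is a union of at most $\exp(C\nu^{13})$ sets of diameter at most $\rho/4$ in the norm $\|\cdot\|_\Theta$.*

*Proof.* Let $x,x'\in Z_r(\epsilon_1)$, and let $\bar x,\bar x'$ be their projections onto $\operatorname{Box}(a)$. All four points have norm at most $\mu$. By (5),

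$$(\Theta+\mathcal B_x)(x-x')=\nabla f(x)-\nabla f(x')+\widehat M(x-x')-(\mathcal B_x-\mathcal B_{x'})x'.$$

Pair this identity with $x-x'$ and use $\mathcal B_x\succeq0$. We have $\|\mathcal B_{\bar x}\|_2\le\mu^2$ and $\|\mathcal B_x-\mathcal B_{\bar x}\|_2\le2\mu\beta$, and likewise for $x'$. Since $2\epsilon_1\le\mu^2\beta$, we obtain

$$\|x-x'\|_\Theta\le\|\widehat M(x-x')\|+\|(\mathcal B_{\bar x}-\mathcal B_{\bar x'})\bar x'\|+7\mu^2\beta.$$

Let $T_{ij}=a_ia_j\mathbf 1_{i\sim j}$. Let $Q(\bar x)\in\mathbb R^{\bar n\times r^2}$ have rows $\operatorname{vec}(\bar x_j\bar x_j^T)/a_j$, interpreted as zero if $a_j=0$. Then $\|T\|\le\nu^2$ and $\|Q(\bar x)\|\le\mu$. Row $i$ of $TQ(\bar x)$ equals $a_i\operatorname{vec}B_i(\bar x)$. As $\|\bar x_i'\|\le a_i$, it follows that

$$\|x-x'\|_\Theta\le\|\widehat Mx-\widehat Mx'\|+\|TQ(\bar x)-TQ(\bar x')\|+7\mu^2\beta.\tag{11}$$

Both $\widehat Mx$ and $TQ(\bar x)$ have the form $XY$, where $X$ is fixed, $\|X\|\le\nu^2$, $\|Y\|\le\mu$, and $Y$ has at most $r^2$ columns. Put $\tau=\mu^2\beta=2^{-11}/\mu$. The matrix $X$ has at most $\nu^4\mu^2/\tau^2$ singular values above $\tau/\mu$. Thus $XY$ is within $\tau$ of the ball of radius $\nu^2\mu$ in a fixed subspace of dimension at most $r^2\nu^4\mu^2/\tau^2\le C\nu^{12}$.

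By the volume bound, that ball is covered by $(3\nu^2\mu/\tau)^{C\nu^{12}}\le\exp(C\nu^{13})$ balls of radius $\tau$. The possible products $XY$ therefore split into that many classes of diameter at most $4\tau$.

Classify $x$ by the classes of its two products. By (11), points with the same pair of classes satisfy $\|x-x'\|_\Theta\le15\tau\le\rho/4$. ∎

### 5.3 Near-critical values

The next lemma is a form of Yomdin's theorem [20]. We need its dependence on the degree and the dimension, so Appendix A gives a proof.

**Lemma 5.7.** *Let $p$ be a real polynomial of degree at most $D$ on $\mathbb R^d$, with $d,D\ge1$, and let $\epsilon>0$. The set $\{p(u):\|u\|\le1,\ \|\nabla p(u)\|\le\epsilon\}$ is covered by $4d(4D)^{d+2}$ intervals of length $\epsilon$.*

**Lemma 5.8 (Local reduction).** *Let $0<\epsilon\le\epsilon_1$, and let $Z'\subset Z_r(\epsilon)$ have $\Theta$-diameter at most $\rho/4$. Set $d=r\min\{\lfloor4\mu^2\rfloor,\bar n\}$ and $D=\lceil\log(2/\epsilon)\rceil$. Then $f(Z')$ is covered by $20d(4D)^{d+2}$ intervals of length $\epsilon$.*

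*Proof.* Fix $x_*\in Z'$. With $\xi=\Theta^{-1/2}z$, expand

$$\psi(z):=f(x_*+\xi)-f(x_*)=\langle q,z\rangle+\tfrac12\langle z,\mathcal Hz\rangle+h(z),$$

where

$$h(z)=\langle J_{x_*}\xi,F(\xi)\rangle+\tfrac12\langle F(\xi),F(\xi)\rangle.$$

By (5) and (10), $\|q\|\le\epsilon$ and $\|\mathcal H\|_2\le1+\mu+\mu^2\le2\mu^2$.

Suppose the columns of $\xi$ are orthogonal to the eigenvectors of $\widehat{S(x_*)}$ with eigenvalues below $-1/2$. Then $\langle z,\mathcal Hz\rangle\ge\|z\|^2/2$. This imposes at most $d$ linear conditions on $z$. Let $U$ be spanned by eigenvectors for the $d$ smallest eigenvalues of $\mathcal H$. By the min–max principle, the restriction $\mathcal H_\perp$ to $U^\perp$ satisfies $\mathcal H_\perp\succeq I/2$. Denote the projectors onto $U$ and $U^\perp$ by $\Pi$ and $\Pi_\perp$.

*Elimination of $U^\perp$.* Extend $\psi$ to complex arguments as a polynomial, and measure these in the Hermitian norm. By (3), the cubic and quartic parts of $h$ come from multilinear forms of norms at most $\mu/2$ and $1/8$. For $\|z\|\le1$, this gives

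$$\|\nabla^2h(z)\|_2\le3\mu\|z\|+\tfrac32\|z\|^2\le4\mu\|z\|,\qquad\|\nabla h(z)\|\le2\mu\|z\|^2.$$

For $u\in U_{\mathbb C}$ and $v\in U^\perp_{\mathbb C}$ of norm at most $\rho$, we therefore have $\|\nabla^2h(u+v)\|_2\le1/4$ and $\|\nabla h(u+v)\|\le\rho/8$. Since $\epsilon\le\rho/4$, the map

$$\mathcal T_u(v)=-\mathcal H_\perp^{-1}\Pi_\perp\big(q+\nabla h(u+v)\big)$$

sends the ball $\|v\|\le\rho$ into itself and is a $1/2$-contraction.

Its fixed point $v(u)$ is a uniform limit of polynomials in $u$ with real coefficients. Hence $\phi(u)=\psi(u+v(u))$ is holomorphic for $\|u\|<\rho$ and real for real $u$. The bounds above give $|\phi|\le1$. The fixed point equation says $\Pi_\perp\nabla\psi(u+v(u))=0$, so $\nabla\phi(u)=\Pi\nabla\psi(u+v(u))$.

Now let $x\in Z'$ and write $z=\Theta^{1/2}(x-x_*)=u+v$. Then $\|z\|\le\rho/4$ and $\|\nabla\psi(z)\|\le\epsilon$. The identity $v-\mathcal T_u(v)=\mathcal H_\perp^{-1}\Pi_\perp\nabla\psi(z)$ gives $\|v-v(u)\|\le4\epsilon$. Moreover,

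$$\nabla\phi(u)-\Pi\nabla\psi(z)=\Pi\big(\nabla h(u+v(u))-\nabla h(u+v)\big),$$

and $\psi(u+\cdot)$ is convex on the real ball of radius $\rho$ in $U^\perp$. Consequently,

$$\|\nabla\phi(u)\|\le2\epsilon,\qquad0\le\psi(z)-\phi(u)\le4\epsilon^2\le\epsilon.\tag{12}$$

*Polynomial approximation.* Identify $U$ isometrically with $\mathbb R^d$. The function $w\mapsto\phi(\rho w/4)$ is holomorphic and bounded by $1$ for $\|w\|<4$. By Cauchy's inequality on complex lines, its homogeneous term of degree $j$ is bounded by $(\|w\|/4)^j$.

Let $p$ be its Taylor polynomial of degree $D$. The remainder is at most $2^{-D}\le\epsilon/2$ for $\|w\|\le2$. By Cauchy's inequality again, the gradient of the remainder is at most $\epsilon/2$ for $\|w\|\le1$. At $w=4u/\rho$, (12) now gives

$$\|w\|\le1,\qquad\|\nabla p(w)\|\le\epsilon,\qquad|f(x)-f(x_*)-p(w)|\le2\epsilon.$$

Apply Lemma 5.7 and enlarge each interval by $2\epsilon$ on both sides. ∎

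**Proposition 5.9.** *If the problem is $\nu$-confined, then*

$$|V(\epsilon)|\le\exp(C\nu^{13})\,\epsilon\log^K(2/\epsilon)\qquad(0<\epsilon\le1).$$

*Proof.* Put $\epsilon'=3\mu^2\epsilon$. If $\epsilon'>\epsilon_1$, the claim follows from $V(\epsilon)\subset[0,\mu^2/2]$, which holds by (10).

Otherwise, Lemmas 5.6 and 5.8 cover $V_r(\epsilon')$ by $\exp(C\nu^{13})\,20d(4D)^{d+2}$ intervals of length $\epsilon'$. Here $d+2\le K\le2+16\mu^4$ and $D\le2\log(2/\epsilon)$. By Lemma 5.3, the concentric intervals of length $3\epsilon'$ cover $V(\epsilon)$. Summing their lengths proves the claim. ∎

### 5.4 Convergence rates

We now return to arbitrary $\alpha>0$.

**Theorem 5.10.** *Consider problem (1) with arbitrary data, sampling pattern, graphs and rank parameter. Let $(x^t)$ be generated by (7) from any $x^0$, with either metric and $\delta>0$. With $\mu$ and $K$ as in (6), put*

$$A=\exp(C\mu^{13}),\qquad\kappa=\frac{2\chi L_0}{\alpha\omega^2},\qquad\epsilon_*=\Lambda\alpha^{3/2},\qquad\Delta=\frac{f_0-\min f}{\alpha^2}.$$

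*For all $0<\epsilon\le\epsilon_*$ and $N\ge2$,*

$$\#\{t\ge0:\|\operatorname{grad}f(x^t)\|>\epsilon\}\le\kappa\Big(4\Delta+A\,\frac{\epsilon_*}\epsilon\log^K\frac{2\epsilon_*}\epsilon\Big),\tag{13}$$

$$\frac1N\sum_{t<N}\|\operatorname{grad}f(x^t)\|\le\kappa\epsilon_*\,\frac{2\Delta+A\log^{K+1}N}{N}.\tag{14}$$

*All constants are bounded in terms of $f_0,\alpha,\delta,\theta,\omega$, independently of $m,n,k$ and $\Omega$.*

*Proof.* Let $\gamma_t=\|\nabla f(x^t)\|/\alpha^{3/2}$, so that $\|\operatorname{grad}f(x^t)\|\le\epsilon_*\gamma_t$. Since $\kappa=1/(\alpha c_0)$, inequality (8) gives $\sum_t\gamma_t^2\le\kappa\Delta$. The terms with $\gamma_t>1/2$ therefore number at most $4\kappa\Delta$ and have sum at most $2\kappa\Delta$.

For $j\ge0$, let $n_j$ count the indices with $2^{-j-2}<\gamma_t\le2^{-j-1}$. Lemma 5.2, the scaling (9), Lemma 5.5 and Proposition 5.9 give

$$n_j\le\frac{|V(\alpha^{3/2}2^{-j})|}{c_0\alpha^32^{-2j-4}}\le\kappa A\,2^j(j+1)^K,$$

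after increasing $C$. Summing over $j$ with $2^{-j-1}>\epsilon/\epsilon_*$ proves (13).

There are at most $\log N$ values of $j$ with $2^{-j-1}>1/N$. Each contributes at most $\frac12\kappa A\log^KN$ to $\sum_t\gamma_t$. The remaining terms with $t<N$ are at most $1/N$ each, and contribute at most $1\le\kappa A/2$. This proves (14). ∎

Note that (13) counts all iterates with a large gradient, including any that occur after the tolerance has first been met.

For noisy data, $\mu$ may grow with the dimension even when the signal stays bounded. The next theorem removes this effect when $\alpha$ is above the noise level.

**Theorem 5.11.** *Fix $X^\star$, $\Omega$ and the graphs. Let $M^\star=X^\star+E$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries, and suppose $\alpha\ge16\sigma\sqrt{\bar n}$. With probability at least $1-2e^{-\sqrt{\bar n}}$, the bounds (13)–(14) hold for every $x^0$, with $A,K,\kappa,\epsilon_*,\Delta$ replaced by numbers that depend only on $\|P_\Omega(X^\star)\|$, $\|x^0\|$, $\alpha$, $\delta$, $\theta$ and $\omega$.*

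The proof is in Appendix B.

## 6 Worst-case examples

In this section $\alpha=k=1$, $\Theta=I$, and $\Omega$ and $M$ are symmetric. At a point with $G=H$, we have $\partial_Gf=\partial_Hf$, and $P_x$ is multiplication by $(\|G\|^2+\delta)^{\pm1}$. With either metric, RGD therefore preserves $G=H$ and coincides there with Euclidean steepest descent with exact line search. Both examples use the classical zigzag of that method [1].

### 6.1 Data with bounded Frobenius norm

**Proposition 6.1.** *Let $0<\epsilon\le1/(72(2+\delta))$. There is a $2\times2$ instance with $\|M\|\le3$ and $f_0\le4$ on which the first $\lfloor1/(72(2+\delta)\epsilon)\rfloor$ iterates of RGD satisfy $\|\operatorname{grad}f(x^t)\|>\epsilon$.*

*Proof.* Let $\tau=3(2+\delta)\epsilon\le1/24$, and reveal all entries of $M=\begin{pmatrix}2&\tau\\\tau&2\end{pmatrix}$. For $G=H=(u,v)^T$,

$$f=\tfrac12(u^2+v^2-1)^2-2\tau uv+\tfrac72+\tau^2.$$

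For fixed $v>0$, this function has exactly one positive critical point in $u$, given by $u^2+v^2=1+\tau v/u$. It is the global minimizer, because replacing a negative $u$ by $|u|$ lowers $f$.

Set $w_0=1/2$ and define $w_{t+1}>0$ by

$$w_{t+1}^2+w_t^2=1+\tau w_t/w_{t+1}.$$

Start at $G=H=(w_0,w_1)^T$. Inductively, the coordinates of iterate $t$ are $w_t$ and $w_{t+1}$, in some order. Indeed, the partial derivative in the coordinate holding $w_{t+1}$ vanishes, so line minimization replaces $w_t$ by $w_{t+2}$. The other partial derivative gives

$$\|\nabla f(x^t)\|=\sqrt2\,\tau\,|w_t^2-w_{t+1}^2|/w_{t+1}.$$

If $w_t^2\le7/8$, then $w_{t+1}^2\ge1/8$ and $\tau w_t/w_{t+1}\le3\tau$. For $t\le1/(24\tau)$, induction thus places $w_t^2$ within $3\tau t\le1/8$ of $1/4$ when $t$ is even, and of $3/4$ when $t$ is odd. In particular, $f_0\le4$.

For $t+1\le1/(24\tau)$, we obtain $\|\nabla f(x^t)\|>\tau/3$ and $1\le\|G^t\|^2\le2$. Hence $\|\operatorname{grad}f(x^t)\|>\tau/(3(2+\delta))=\epsilon$. ∎

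**Remark 6.2.** Proposition 5.9 cannot be replaced by a bound $\operatorname{poly}(\mu)\,\epsilon^c$ with a fixed $c>0$. For the matrix above, points $G=H$ on the unit circle have gradient norm $\sqrt2\tau$, and their values fill an interval of length $2\tau$. Take $\tau=2^{-j-1}$, and append $j$ separate $1\times1$ blocks with data $1+b_i$, where $b_i=(2^{i+1}\tau)^{1/2}$ for $1\le i\le j$. Block $i$ has critical points $(0,0)$ and $(\sqrt{b_i},\sqrt{b_i})$, whose values differ by $2^i\tau$. Hence $|V(\sqrt2\tau)|\ge1$, while $\|M\|^2\le9+4j$.

### 6.2 Data with bounded spectral norm

**Proposition 6.3.** *For every $\delta>0$ there is $c>0$ with the following property. For all sufficiently small $\epsilon$, there is an instance with*

$$\|M\|_2=99,\qquad f_0-\min f\le99^2,\qquad\mathcal S^0\subset\{\|x\|^2\le2\cdot99^2\},$$

*on which RGD satisfies $\|\operatorname{grad}f(x^t)\|>\epsilon$ for all $t\le c\epsilon^{-2}$.*

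By (5), the Hessian is bounded by an absolute constant on this ball. Thus the bound of [7], with $f^\star=\min f$, is attained up to a constant factor.

*Proof.* Let $\tau$ be small and $N=\lfloor c_1\tau^{-2}\rfloor$, where $c_1\in(0,1]$ is chosen below. Implied constants are absolute and independent of $c_1$.

Let $\pi_0$ be the probability measure on $[1,2]$ with density proportional to $\exp(-(\lambda-3/2)^2/(2\tau^2))$. Gaussian quadrature with $N+3$ nodes has positive weights and is exact up to degree $2N+5$. It gives a diagonal matrix $B$ with entries in $[1,2]$ and a vector $z_0$ such that

$$z_0^Tp(B)z_0=\tfrac32\int p\,d\pi_0\qquad(\deg p\le2N+5).$$

Let $M=\operatorname{Diag}(I+B,-99)$, and let $\Omega$ consist of all entries of these two diagonal blocks. For $G=H=(z,w)$, we have $f=\frac12\|M\|^2+2\varphi$, where

$$\varphi(z,w)=\tfrac14\|z\|^4-\tfrac12z^TBz+\tfrac14w^4+50w^2.$$

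Write $\ell_t=\|z_t\|^2$, $g_t=(\ell_tI-B)z_t$ and $a_t=(w_t^2+100)w_t$. After rescaling the stepsizes, the iteration is

$$z_{t+1}=z_t-s_tg_t,\qquad w_{t+1}=w_t-s_ta_t.$$

Choose $w_0$ so that $a_0=\|g_0\|$.

*The large block.* We claim that, for $t\le N$ and as long as the stepsizes used are at most $1/16$,

$$\ell_t\in[1,2],\qquad\|g_t\|\asymp\tau,\qquad\|g_t-g_{t-1}\|=O(\tau^2)\ \ (t\ge1).\tag{15}$$

Suppose $\ell_j\in[1,2]$ for $j<t$. Since $z_t=\prod_{j<t}(I+s_j(B-\ell_jI))z_0$, we have $z_t^Tp(B)z_t=\ell_t\int p\,d\pi_t$ for $\deg p\le4$. Here $\pi_t$ has density proportional to $\exp(-U_t/\tau^2)$ on $[1,2]$, with

$$U_t(\lambda)=\tfrac12(\lambda-\tfrac32)^2-2\tau^2\sum_{j<t}\ln(1+s_j(\lambda-\ell_j)).$$

On $[1,2]$, we have $|U_t'-(\lambda-3/2)|\le1/4$ and $1\le U_t''\le2$. Thus $U_t$ has a minimizer $\lambda_t\in[5/4,7/4]$, and

$$\tfrac12(\lambda-\lambda_t)^2\le U_t(\lambda)-U_t(\lambda_t)\le(\lambda-\lambda_t)^2.$$

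Comparison with Gaussian densities shows that $\pi_t$ has mean $\bar\lambda_t=\lambda_t+O(\tau)$, variance $v_t\asymp\tau^2$ and fourth central moment $O(\tau^4)$.

Let $e_t=\ell_t-\bar\lambda_t$, so that $e_0=0$. If $|e_t|\le\tau$, then $\ell_t\in[1,2]$ and

$$\|g_t\|^2=\ell_t(e_t^2+v_t)\asymp\tau^2,\qquad\|(\ell_tI-B)g_t\|=O(\tau^2).$$

If also $s_t\le1/16$, then

$$\ell_{t+1}-\ell_t=-2s_t\ell_te_t+s_t^2\|g_t\|^2,\qquad\bar\lambda_{t+1}-\bar\lambda_t=O(s_tv_t).$$

The last estimate holds because $\pi_{t+1}$ is obtained by reweighting $\pi_t$ with a function that is at least $1/2$ and is $3s_t$-Lipschitz. It follows that $|e_{t+1}|\le(1-2s_t)|e_t|+O(s_t\tau^2)$. By induction $e_t=O(\tau^2)$, which maintains $|e_t|\le\tau$ and gives $\ell_{t+1}-\ell_t=O(\tau^2)$. The identity

$$g_{t+1}-g_t=-s_t(\ell_tI-B)g_t+(\ell_{t+1}-\ell_t)z_{t+1}$$

completes the proof of (15).

*The stepsizes.* Let $q_t=|a_t|/\|g_t\|$, so that $q_0=1$. Suppose $q_t\ge1/2$. Along the search line, $\varphi$ has initial slope at least $-5a_t^2$, and its second derivative is everywhere at least $100a_t^2-2\|g_t\|^2\ge92a_t^2$. Hence $s_t\le5/92<1/16$.

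Line minimization gives $a_ta_{t+1}=-\langle g_t,g_{t+1}\rangle$. By (15), the angle between $g_t$ and $g_{t+1}$ is $O(\tau)$, so $q_tq_{t+1}=1-O(\tau^2)$. Therefore $|\ln q_{t+1}|\le|\ln q_t|+O(\tau^2)$. For a sufficiently small absolute $c_1$, induction gives $q_t\in[1/2,2]$ and (15) for all $t\le N$.

It follows that $1\le\|G^t\|^2\le3$ and $\|\operatorname{grad}f(x^t)\|\ge\|g_t\|/(3+\delta)$. Taking $\tau$ to be a large enough multiple of $(3+\delta)\epsilon$ gives the lower bound.

Finally, a block with factors $(g,h)$ and data $M'$ satisfies $\frac12\|g\|^2\|h\|^2-g^TM'h\ge-\frac12\|M\|_2^2$. Hence $f(x)-\frac12\|M\|^2\ge\frac12\|x\|^2-99^2$ for all $x$. On the other hand, $f_0-\frac12\|M\|^2=-9/8+O(\tau^2)<0$. This proves the bounds on the initial gap and on $\mathcal S^0$. ∎

## 7 Conclusion

For fixed $\alpha$ and $\delta$, and bounded $f(x^0)$ and $\theta$, the worst-case iteration complexity of RGD on (1) is of order $1/\epsilon$ up to logarithmic factors, uniformly in the size of the problem. This improves the $O(\epsilon^{-2})$ bound of [7] without changing the algorithm or its hypotheses. With only the spectral norm of the data and the initial gap bounded, the exponent $2$ is sharp.

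We do not know whether the logarithmic factors are necessary. We also do not know whether RGD itself requires a constant exponential in $\mu$: Remark 6.2 shows this only for the estimate on near-critical values.

## Appendix A Proof of Lemma 5.7

We use Milnor's bound [14]: a subset of $\mathbb R^j$ defined by polynomial equations of degree at most $b$ has at most $b(2b-1)^{j-1}\le(2b)^j$ connected components. Following the idea of [5], we construct a curve that meets the relevant level sets at points of small gradient.

Let $Y=\{u:\|u\|\le1,\ \|\nabla p(u)\|\le\epsilon\}$ and $q(u)=\|u\|^2+\|\nabla p(u)\|^2/\epsilon^2$. By Sard's theorem, the map $(u,\lambda)\mapsto\lambda\nabla p(u)-\nabla q(u)$ has a regular value $e$ with $\|e\|\le1$. Its preimage $\Gamma\subset\mathbb R^{d+1}$ is a smooth curve, possibly empty, defined by equations of degree at most $2D$.

Let $v\in p(Y)$ be a regular value of $p$. The coercive function $q+\langle e,\cdot\rangle$ attains its minimum on $\{p=v\}$, and this minimum is at most $3$. A minimizer $u$ therefore satisfies $\|u\|<3$ and $\|\nabla p(u)\|<2\epsilon$. By the Lagrange multiplier rule, $(u,\lambda)\in\Gamma$ for some $\lambda$.

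Let $\Gamma'$ be the part of $\Gamma$ where these two inequalities hold. Since the critical values of $p$ have measure zero, the area formula gives

$$|p(Y)|\le\int_{\Gamma'}|dp|\le2\epsilon\sum_{i=1}^d\int_{-3}^3\#(\Gamma\cap\{u_i=s\})\,ds.$$

For almost every $s$, the set in the integrand is discrete by Sard's theorem, and then has at most $(4D)^{d+1}$ points by Milnor's bound. Thus $|p(Y)|\le12d(4D)^{d+1}\epsilon$.

With two slack variables, $Y$ is the projection of a subset of $\mathbb R^{d+2}$ defined by equations of degree at most $2D$. Hence $p(Y)$ is a disjoint union of at most $(4D)^{d+2}$ intervals. It is therefore covered by

$$12d(4D)^{d+1}+(4D)^{d+2}\le4d(4D)^{d+2}$$

intervals of length $\epsilon$. ∎

## Appendix B Proof of Theorem 5.11

We use two standard facts. An $\ell$-Lipschitz function of independent $\mathcal N(0,\sigma^2)$ variables exceeds its mean, or its median, by more than $t$ with probability at most $\exp(-t^2/(2\sigma^2\ell^2))$ [11]. Also, $\mathbb E\|E\|_2\le\sigma(\sqrt m+\sqrt n)$ [6].

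By Jensen's inequality, the second bound also holds for $P_\Omega(E)$, which we now denote by $E$. The event $\mathcal E=\{\|E\|_2\le\alpha/4\}$ thus has probability at least $1-e^{-3\bar n}$. Up to an additive constant,

$$f(x)=\tfrac12\|F(x)-P_\Omega(X^\star)\|^2+\tfrac12\langle x,(\alpha\Theta-\widehat E)x\rangle.$$

This has the form (4), with data $P_\Omega(X^\star)$, parameter $\alpha/2$ and matrix $\Theta'=2\Theta-2\widehat E/\alpha$. On $\mathcal E$ we have $I\preceq\Theta'\preceq\frac52\Theta$, so the constants of Section 4 for this formulation have the required dependence. The proof of Theorem 5.10 then applies once Lemma 5.5 is replaced by confinement for this formulation.

Rescale so that $\alpha/2=1$, and let $M,\mu,r,\beta,\epsilon_1$ refer to the new formulation. Then $\sigma^2\le1/(64\bar n)$ and $\mathcal E=\{\|E\|_2\le1/2\}$. We prove $\nu$-confinement with $\nu$ depending only on $\mu$. Below, $C_\mu$ denotes a constant depending only on $\mu$.

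**A deterministic list of linear systems.** We construct a list of at most $C_\mu\bar n^{C_\mu}$ pairs $(\mathcal B,c)$. In each pair, $\mathcal B$ acts on every row by a positive semidefinite matrix, and $c\in\{\widehat My:\|y\|\le\mu\}$. Every $x\in\mathbb R^{\bar n\times r}$ with $\|x\|\le\mu$ will have a pair satisfying

$$\|(\mathcal B-\mathcal B_x)x\|+\|c-\widehat Mx\|\le\beta/4.\tag{16}$$

The pair $(0,0)$ serves for $x=0$. For $x\ne0$, draw $j$ with probability $\|x_j\|^2/\|x\|^2$ and put $v=\|x\|x_j/\|x_j\|$. The operator acting on row $i$ by $\mathbf 1_{i\sim j}vv^T$ has mean $\mathcal B_x$ and norm at most $\mu^2$. Some average $\mathcal B$ of $s$ independent draws therefore satisfies $\|(\mathcal B-\mathcal B_x)x\|\le\mu^3/\sqrt s$.

Take $s=\lceil(12\mu^3/\beta)^2\rceil$, so that this error is at most $\beta/12$. Round each $v$ to a fixed net of size $C_\mu$, fine enough to add an error of at most $\beta/12$. The singular value argument in Lemma 5.6 gives a $\beta/12$-net of size $C_\mu$ inside $\{\widehat My:\|y\|\le\mu\}$. Listing all choices of indices and net points gives (16).

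On $\mathcal E$, associate with each pair the solution $y$ of

$$(2\Theta-\widehat E+\mathcal B)y=c.\tag{17}$$

The operator is at least $I$, so $\|y\|\le\mu^2$. By (5), (10) and (16), every point of $Z_r(\epsilon_1)$ is within $\epsilon_1+\beta/4\le\beta/2$ of one of these solutions. It remains to place all of them within $\beta/2$ of a single box.

**Row estimates for one system.** Fix a pair. Let $\widehat E^{(i)}$ be $\widehat E$ with row and column $i$ set to zero. Let $y^{(i)}$ solve (17) with $\widehat E^{(i)}$ in place of $\widehat E$ if $\|\widehat E^{(i)}\|_2\le1/2$, and let $y^{(i)}=0$ otherwise. Then $y^{(i)}$ is independent of row $i$ of $\widehat E$ and has norm at most $\mu^2$. Set

$$u_i=\|y_i\|,\qquad t_i=\|(\widehat Ey)_i\|,\qquad\zeta_i=\|(\widehat Ey^{(i)})_i\|.$$

Given $y^{(i)}$, the vector defining $\zeta_i$ is centered Gaussian, with mean squared norm at most $\mu^4/\bar n$. Hence $\mathbb E\zeta_i^4\le3\mu^8/\bar n^2$.

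On $\mathcal E$, subtracting the two systems gives

$$\|y-y^{(i)}\|\le\|(\widehat E-\widehat E^{(i)})y\|\le t_i+u_i/2.$$

Thus $t_i\le\zeta_i+\frac12(t_i+u_i/2)$, which implies $t_i\le2\zeta_i+u_i$.

Pair row $i$ of (17) with $y_i/\|y_i\|$. Since the off-diagonal entries of $\Theta$ are nonpositive, we get $2(\Theta u)_i\le\|c_i\|+t_i$. This also holds if $y_i=0$, because the left side is then nonpositive. Therefore

$$(I+2L)u\le w+2\zeta,\qquad w_i:=\mu\|\widehat M_{i,:}\|.$$

For $b>0$, let $a=(I+2L)^{-1}(w+b\bar n^{-1/2}\mathbf 1)$. This vector does not depend on the pair, and $\|a\|\le2\mu^2+b$. The matrix $(I+2L)^{-1}$ has nonnegative entries and norm at most $1$. On $\mathcal E$ we thus have

$$\operatorname{dist}(y,\operatorname{Box}(a))\le\|(2\zeta-b\bar n^{-1/2}\mathbf 1)_+\|.$$

By the inequality $(t-s)_+^2\le t^4/s^2$ for $t\ge0$ and $s>0$, the square of the right side has expectation at most $48\mu^8/b^2$. By Markov's inequality, we can choose $b=C_\mu$ so that the right side exceeds $\beta/4$ with probability at most $1/4$.

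**Concentration and union bound.** By the resolvent identity, $E\mapsto\operatorname{dist}(y,\operatorname{Box}(a))$ is $\mu^2$-Lipschitz on $\mathcal E$. Extend it to all $E$ with the same Lipschitz constant. Since $\mathcal E$ fails with probability below $1/4$, the extension has median at most $\beta/4$. It therefore exceeds $\beta/2$ with probability at most $\exp(-2\beta^2\bar n/\mu^4)$.

Over the whole list, the failure probability is at most $C_\mu\bar n^{C_\mu}\exp(-2\beta^2\bar n/\mu^4)$. This is at most $e^{-\sqrt{\bar n}}$ once $\bar n\ge n_0(\mu)$. If $\bar n<n_0(\mu)$, the choice $a_i=\mu$ gives confinement directly by (10). In both cases $\nu$ depends only on $\mu$, and the total failure probability is at most $e^{-3\bar n}+e^{-\sqrt{\bar n}}\le2e^{-\sqrt{\bar n}}$. ∎
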